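# Mean-Field Pickup and Delivery Beyond Unit Capacity: How Many Destinations Must a Vehicle Carry?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field control makes unit-capacity pickup and delivery tractable for large fleets. Its known extension to capacity $q$ records the destination of every object on board, which takes about $K^q$ states on $K$ locations. We ask how many different destinations a vehicle actually needs to carry at once when a tour may contain at most $C$ missions. For $2\le h<q$, we show that allowing only $h$ destinations has worst-case relative cost $2^{-h}/q$, up to factors polynomial in $h$. About $\log_2 C$ destinations suffice for exact optimality, whatever the capacity. This gives a quasi-polynomial exact algorithm and a polynomial-time approximation scheme in every metric space. We also prove matching lower bounds. For $C\ge3q$, the smallest exact mean-field model has worst-case size $K^{\kappa+O(\log\kappa)}$, where $\kappa=\min\{q,\log_2C\}$. This bound is unconditional, and under the Strong Exponential Time Hypothesis no algorithm improves the leading term of the exponent.

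## 1 Introduction

Ride-sharing and parcel services operate many identical vehicles, and the same trips are requested many times. Cui et al. exploit this through the mean-field vehicle routing problem (MFVRP), which replaces vehicles and objects by distributions over $K$ locations. At unit capacity, the state of a vehicle is essentially its position.

They identify larger capacities as a primary limitation. Their extension adds the destinations of the carried objects to the state, so its size is exponential in the capacity. This raises a question about the limiting problem itself: *how many different destinations must a vehicle have on board?*

In the limit there are infinitely many copies of each request, so one might fill every vehicle with identical objects. The obstacle is the limit on missions per tour. A seat that performs many short missions may have to travel alongside seats that perform a few long ones. We determine how much mixing this forces.

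### 1.1 Contribution

We contribute the following: (i) we determine the price of allowing $h$ destinations on board, for every capacity and up to a polynomial in $h$; (ii) we obtain exact and approximate algorithms whose exponents are bounded independently of the capacity; (iii) we transfer the guarantee to finite problems with repeated requests; (iv) we prove lower bounds for finite-state mean-field models, linear programs and general algorithms.

### 1.2 Related Work

**Pickup-and-delivery problems.** For general capacitated dial-a-ride, Zhao & Xiao (2026) give an $\tilde O(K^{1/4})$-approximation and exclude constant factors under the Exponential Time Hypothesis. For random Euclidean requests, Treleaven et al. (2013) give asymptotically optimal algorithms at unit capacity, and Olsen (2016) treats larger capacities. These works do not limit the missions per tour. Route-based linear programs whose pricing step tracks the load go back at least to Dumas et al. (1991). To our knowledge, the number of destinations required on board has not been studied.

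**Sparse integer solutions.** Our exact upper bound applies the exchange argument of Eisenbrand & Shmonin (2006). Closest to our approximate bound, Kuhlmann et al. (2024) use repeated pigeonholing to approximate $m$ equations with $h$ nonnegative integer variables. Their error decays as $2^{-h/m}$, with constants depending on the matrix. We have two equations and an objective. We keep both equations exact and obtain the rate $2^{-h}/q$ in the objective.

**Lower bounds.** Our state count adapts the Sidon-set argument from monotone circuit complexity (Schnorr, 1976; Gashkov & Sergeev, 2012). We also use the correlation polytope (Fiorini et al., 2015; Kaibel & Weltge, 2015) and the variable splitting of Pătraşcu & Williams (2010). The new ingredient is a routing instance that forces even fractional solutions to mix their loads.

## 2 Mathematical Framework

This section defines the problem and states the structural results. All proofs are deferred to the Appendix.

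*Notation: Let $[k]=\{1,\dots,k\}$, and let $\mathbf e_k$ denote a unit vector. Constants are absolute unless stated otherwise.*

### 2.1 Capacitated Routes

Let $(\mathcal X,d)$ be a metric space with $K$ points and a depot $o$. Each object has unit size and a *type* $e\in\mathcal X^2$, consisting of its source and destination. Fix a capacity $q\ge2$ and a tour limit $C\ge2$.

A *route* $\rho$ is a walk $o=w_0,w_1,\dots,w_\ell=o$ together with a multiset of at most $C$ *missions*. A mission is a pair of indices $i<j$. It transports an object of type $(w_i,w_j)$, which is on board during steps $i+1,\dots,j$. At most $q$ objects may be on board during any step.

We write $|\rho|$ for the length and $a(\rho)$ for the *service vector*, which counts the missions of each type. The *mix* of $\rho$ is the largest number of distinct destinations on board during one step.

Given $m_e$ objects of each type $e$, the finite problem asks for routes that serve all $M=\sum_em_e$ objects at minimum total length $\mathrm{OPT}(m)$. Two routes with at most $C$ missions in total can be concatenated. A fleet of $N$ vehicles is therefore sufficient whenever $M/N\le C/2$, as in the experiments of Cui et al. We work in this regime.

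### 2.2 The Mean-Field Problem

A *plan* for a demand $\nu\in\mathbb R_{\ge0}^{\mathcal X^2}$ assigns masses $\pi_\rho\ge0$ to finitely many routes so that $\sum_\rho\pi_\rho a(\rho)\ge\nu$. Its cost is $\sum_\rho\pi_\rho|\rho|$. Let $V(\nu)$ be the minimum cost, and let $V_h(\nu)$ be the minimum over plans whose routes have mix at most $h$. Clearly $V_q=V$.

By shortcutting, walks need at most $2C+1$ steps, so both values are given by finite linear programs. Rounding up a basic optimal solution yields

$$V(m)\le\mathrm{OPT}(m)\le V(m)+K^2(2C+1)\operatorname{diam}(\mathcal X).$$

Thus $V(\nu)$ is the limiting cost per object as $M\to\infty$ and $m/M\to\nu$.

### 2.3 Theoretical Guarantees

Our first result says that each additional destination roughly halves the loss.

**Theorem 2.1** (Few Destinations Suffice). *For every metric space and every demand:*

*(a) $V_h=V$ whenever $\binom{h+1}{\lfloor (h+1)/2\rfloor}>C+1$. This holds for some $h=\log_2C+\frac12\log_2\log_2C+O(1)$.*

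*(b) $V_2\le\frac q{q-1}V$.*

*(c) For every $h\ge2$,*
$$V_h\le\Big(1+O\Big(\frac{h^5\,2^{-h}}q\Big)\Big)V.$$

Both the threshold in (a) and the rate in (c) are essentially optimal.

**Theorem 2.2** (Tightness on the Line). *Let $1\le h<q$ and $C\ge2q+2^h-1$. There is an instance on the real line with*
$$V_h>\Big(1+\frac1{20\,q\,h\,(C-2q+1)}\Big)V.$$
*For the smallest such $C$, the relative loss exceeds $2^{-h}/(20qh)$.*

### 2.4 Generality and Limitations

**Generality.** The proof of Theorem 2.1 changes loads and never changes a walk. It therefore also applies with several depots or a limit on tour distance. If the fleet size is binding, it must be enlarged by the same factor as the cost.

**Limiting moves instead of missions.** Cui et al. define $C$ as a limit on missions, and enforce it at unit capacity by stopping after $C$ moves. For $q>1$ the two limits differ. If only moves are limited, then $V_1=V$: split a route into $q$ seat schedules, copy one schedule to all seats, and give each of the $q$ resulting routes mass $1/q$.

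**Limitations.** The results concern static demand and objects of equal size. The bounds in Theorems 2.1(c) and 2.2 differ by a factor $O(h^6)$.

## 3 Mean-Field Routing with Few Destinations

We now turn the structural results into small models and algorithms, and then show that little further reduction is possible.

### 3.1 State Space Reduction

A *mean-field model* for $(\mathcal X,d,o,q,C)$ is a finite acyclic graph of vehicle states, with a start state and a terminal state. Time may be part of the state. Each arc is a state–action pair and carries a cost and a service vector. Along every start-to-terminal trajectory, these must sum to $|\rho|$ and $a(\rho)$ for some route $\rho$. The *size* of the model is its number of arcs.

A mean-field policy is a flow through this graph, and hence gives a plan. The model is *$\varepsilon$-accurate* if for every $\nu$ some such plan costs at most $(1+\varepsilon)V(\nu)$. As in MFVRP, the policy depends on the demand and the state space does not.

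**Theorem 3.1** (Reduced Model). *There is a model of size $O(CK^3(qK)^h)$ whose optimal cost is $V_h(\nu)$ for every $\nu$. For rational data, an optimal plan in this model can be computed in time $(qK)^h$ times a polynomial in $q$, $C$ and the input length.*

With $q$ and $C$ in unary, Theorem 2.1 now gives a quasi-polynomial exact algorithm for $V$ and a polynomial-time approximation scheme. Large capacities are easy to approximate, since $h=2$ suffices once $q\ge1+1/\varepsilon$.

### 3.2 Algorithm for the Finite Problem

---

**Algorithm 1** Sampling routes with few destinations

1. Choose the least $h$ for which Theorem 2.1 guarantees $V_h\le(1+\varepsilon)V$.
2. Compute an optimal plan $\pi$ for $V_h(m)$.
3. Round each $(1+\varepsilon)\pi_\rho$ independently to an adjacent integer, preserving its mean. Use that many copies of $\rho$.
4. Skip surplus missions, serve each leftover object by its own route, and concatenate routes where possible.

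---

**Corollary 3.2** (Approximate Optimality). *Fix $\varepsilon\in(0,1)$, and suppose every nonzero $m_e$ is at least $4C\varepsilon^{-2}\ln(C/\varepsilon)$. Algorithm 1 runs in time polynomial in $M$, $q$, $C$ and the input length. Its expected cost is at most $(1+4\varepsilon)\mathrm{OPT}(m)$.*

### 3.3 Complexity Lower Bounds

Theorem 2.2 alone does not exclude a more economical encoding of the load. The next result does.

**Theorem 3.3** (No Smaller Description). *Fix integers $2\le r<q$ and $C\ge2q+r^22^{r+1}$, and let $\varepsilon_0=1/(20qr(C-2q+1))$.*

*(a) For arbitrarily large $K$, there is a $K$-point space on which every $\varepsilon_0$-accurate model has size at least $(K/C)^{r-1}$.*

*(b) On the same spaces, every polyhedron that maps linearly onto $\{(\nu,c):\nu\ge0,\ c\ge V(\nu)\}$ needs at least $(K/C)^{0.58(r-1)}$ inequalities.*

*(c) Assume the Strong Exponential Time Hypothesis (SETH). For every $\delta>0$, if $r\ge r_0(\delta)$, then no algorithm approximates $V$ within a factor $1+\varepsilon_0$ in time $O(K^{(1-\delta)r})$.*

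Define the *state–action exponent* $\mathsf E(q,C,\varepsilon)$ as the infimum of all $\alpha$ such that every $K$-point space has an $\varepsilon$-accurate model of size $O_{q,C,\varepsilon}(K^\alpha)$.

**Corollary 3.4** (State–Action Exponent). *For $C\ge3q$,*
$$\mathsf E(q,C,0)=\kappa+O(\log\kappa),\qquad\kappa=\min\{q,\log_2C\}.$$
*For $\varepsilon>0$,*
$$\sup_C\mathsf E(q,C,\varepsilon)=\kappa+O(\log\kappa),\qquad\kappa=\min\Big\{q,\ \log_2\Big(4+\frac1{q\varepsilon}\Big)\Big\}.$$

## 4 Discussion and Conclusion

The exponential growth anticipated by Cui et al. is unavoidable at small capacities, but it stops at $q\approx\log_2C$. At a fixed accuracy, the exponent rises until $q\approx\log_2(1/\varepsilon)$ and then falls, reaching a constant at $q\approx1/\varepsilon$.

Our results are theoretical, and we have not tested learning on the reduced model. It remains open to determine the polynomial factor in $h$, and to decide whether Theorem 3.3 holds in the Euclidean plane.

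# A Proofs

## A.1 Reduction to Seat Allocation

By duality, $V_h(\nu)$ is the maximum of $u\cdot\nu$ over prices $u\ge0$ satisfying $u\cdot a(\rho)\le|\rho|$ for all routes of mix at most $h$. Call $u\cdot a(\rho)$ the *price* of $\rho$. To prove $V_h\le\alpha V$, it suffices to show the following for every $u\ge0$: each route can be replaced by a route on the same walk with mix at most $h$ and at least $1/\alpha$ of its price. An optimal dual solution for $V_h$, divided by $\alpha$, is then dual feasible for $V$.

Fix $u$ and a walk. An *itinerary* is a set of missions no two of which are on board together. For $0\le k\le C$, let $f(k)$ be the largest price of an itinerary with at most $k$ missions, and let $I_k$ attain it. The function $f$ is nondecreasing. Keeping only the $k'$ most valuable missions of $I_k$ shows that

$$f(k')\ge\tfrac{k'}k f(k)\qquad(0\le k'\le k,\ k\ge1).\tag{1}$$

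Let $x_k$ count the seats that are allowed $k$ missions, and consider

$$\mathcal P=\Big\{x\in\mathbb R_{\ge0}^{\{0,\dots,C\}}:\ \sum_kx_k=q,\ \sum_kkx_k=C\Big\}.$$

Let $U$ be the maximum of $f\cdot x$ over $\mathcal P$, and let $F$ be the maximum over its integer points.

The missions of a route are intervals with overlap at most $q$, so they split into $q$ itineraries. Raising one allowance until the allowances sum to $C$ shows that every route on the walk has price at most $F$. Conversely, an integer point $x\in\mathcal P$ gives a route that carries $x_k$ copies of each $I_k$. This route has price $f\cdot x$ and mix at most $|\operatorname{supp}x|$.

**Lemma A.1** (Rounding One Seat). *Let $x\in\mathcal P$ be integral outside two coordinates $P<Q$. Let $\theta$ be the fractional part of $x_P$, and put $\gamma=f(P)-Pf(Q)/Q\in[0,f(P)]$. There is an integer point of $\mathcal P$ with value at least $f\cdot x-\theta\gamma$ and at most one new nonzero coordinate.*

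*Proof.* If $\theta=0$, then $x$ is integral. Otherwise, the two equations defining $\mathcal P$ show that $x_Q$ has fractional part $1-\theta$ and that $k'=\theta P+(1-\theta)Q$ is an integer. Take $x-\theta\mathbf e_P-(1-\theta)\mathbf e_Q+\mathbf e_{k'}$. By (1), the loss is at most
$$\theta f(P)+(1-\theta)f(Q)-k'f(Q)/Q=\theta\gamma.\qquad\square$$

## A.2 Sparse Exchanges

For $x\in\mathcal P$, define the potential $\Gamma(x)=U-f\cdot x+U/q$.

**Lemma A.2** (Exchange). *Let $x\in\mathcal P$ be integral with support size $s\ge24$. There is an integer point $x''\in\mathcal P$ with smaller support and*
$$\Gamma(x'')\le(1+64s^52^{-s})\,\Gamma(x).$$

*Proof.* Choose $P<Q$ in the support to maximize $x_Px_Q(Q-P)$, and let $J$ be the rest of the support. For $k\in J$, write
$$x_k(1,k)=\lambda_kx_P(1,P)+\mu_kx_Q(1,Q).$$
Cramer's rule and maximality give $|\lambda_k|,|\mu_k|\le1$. Put
$$z^k=x_k\mathbf e_k-\lambda_kx_P\mathbf e_P-\mu_kx_Q\mathbf e_Q.$$
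Both $x+z^k$ and $x-z^k$ lie in $\mathcal P$, so $|f\cdot z^k|\le U-f\cdot x$.

We also have $x_k\le x_P+x_Q$ for every $k$, and hence $q\le s(x_P+x_Q)$. Since $f$ is nondecreasing, $(x_P+x_Q)f(P)\le U$. The constant of Lemma A.1 therefore satisfies $\gamma\le sU/q$.

For $S\subseteq J$, let $z^S=\sum_{k\in S}z^k$, and let $\theta_S$ be the fractional part of its $P$-coordinate. Define
$$g(S)=f\cdot z^S-\gamma\theta_S.$$
The two bounds above give $|g(S)|\le s\Gamma(x)$.

There are at least $2^{s-2}/s$ subsets of $J$ of size $\lfloor|J|/2\rfloor$. Number the elements of $J$ from $1$ to $s-2$, and classify these subsets by three quantities:

- $\lfloor\sum_{k\in S}\lambda_k\rfloor$;
- $\lfloor\sum_{k\in S}\mu_k\rfloor$;
- the sum of the numbers of their elements modulo $s$, as in Graham & Sloane (1980).

There are at most $4s^3$ classes, so one class has at least $2^s/(16s^4)\ge2$ members. It contains distinct sets $S,S'$ with
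$$|g(S)-g(S')|\le64s^52^{-s}\Gamma(x).$$
Name them so that $\theta_S\ge\theta_{S'}$, and let $x'=x+z^S-z^{S'}$.

For $k\in J$, we have $x'_k\in\{0,x_k,2x_k\}$. The first two class conditions give $x'_P,x'_Q\ge0$, so $x'\in\mathcal P$. The fractional part of $x'_P$ is $\theta_S-\theta_{S'}$. Lemma A.1 yields an integer point $x''$ with
$$f\cdot x''\ge f\cdot x+g(S)-g(S'),$$
which is the required bound on $\Gamma$.

Finally, $|S|=|S'|$ and the third class condition force $|S'\setminus S|\ge2$. All these coordinates vanish in $x'$, and rounding adds at most one coordinate. The support therefore shrinks. $\square$

*Proof of Theorem 2.1.* (a) The value $F$ is attained at a vertex $x$ of the integer hull of $\mathcal P$. Every subset of its support has its sum in $\{0,\dots,C\}$. If the support had more than $h$ elements, two distinct subsets would have equal size and equal sum. For the difference $z$ of their indicator vectors, both $x\pm z$ would be integer points of $\mathcal P$. This contradicts the choice of $x$.

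(b) An optimal vertex of $\mathcal P$ has at most two nonzero coordinates. If it has one, it is integral. Otherwise call them $P<Q$ and apply Lemma A.1, which loses at most $f(P)\le U/q$. That estimate remains valid if the new seat carries only the $k'$ most valuable missions of $I_Q$. The resulting route has mix at most two and price at least $(1-1/q)U$. This proves (b), and also shows $U-F\le U/q$.

(c) Start from an integer optimum, for which $\Gamma\le2U/q$. For $h\ge23$, apply Lemma A.2 until the support has size at most $h$. Each support size occurs at most once, so the total loss is at most
$$\frac{2U}q\Big(\prod_{s>h}(1+64s^52^{-s})-1\Big)=O(h^52^{-h})\,\frac Uq.$$
Since $U\le2F$, this proves (c) for all $h$ above an absolute constant. Part (b) covers the remaining values. $\square$

## A.3 Reduced Model and Sampling

*Proof of Theorem 3.1.* A state records the position, the number of pickups so far, and the multiset of destinations on board. We allow at most $C$ pickups, $q$ objects on board and $h$ distinct destinations. This leaves at most $(qK)^h+1$ possible loads.

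An action moves to a source and loads one object, or moves to a destination and unloads one object, or returns empty to the depot and terminates. Its cost is the distance moved, and service is credited at loading. The graph is acyclic and has $O(CK^3(qK)^h)$ arcs.

Every trajectory is a route of mix at most $h$. Conversely, every such route becomes a trajectory of no greater length if we skip idle stops and unload before loading at each stop. The optimal cost is therefore $V_h$.

The dual program has $K^2$ variables. Its separation problem is a shortest-path problem in this acyclic graph, with arc weights equal to cost minus price. The ellipsoid method finds optimal primal and dual solutions with polynomially many separation calls (Grötschel et al., 1988). $\square$

*Proof of Corollary 3.2.* For fixed $\varepsilon$, the value $h$ is bounded, so the running time is polynomial. The sampled routes have expected length at most $(1+\varepsilon)^2V(m)$.

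The sampled service of a requested type $e$ is a sum of independent variables in $[0,C]$, with mean at least $(1+\varepsilon)m_e$. By Chernoff's bound, it falls below $m_e$ with probability at most $\exp(-\varepsilon^2m_e/(4C))\le\varepsilon/C$.

Let $\ell_e$ be the length of the shortest route serving one object of type $e$. Every route serving $e$ has length at least $\ell_e$, so $\sum_em_e\ell_e\le CV(m)$. Leftovers thus cost at most $\varepsilon V(m)$ in expectation. The total is at most $(1+4\varepsilon)V(m)\le(1+4\varepsilon)\mathrm{OPT}(m)$. $\square$

## A.4 Instances That Force Mixed Loads

All lower bounds use one construction. Fix integers $1\le r<q$ and $b\ge1$ with $D:=C-2q\ge b(2^r-1)$. Put
$$n=D+1,\qquad\Lambda=4n,\qquad\varepsilon_0=\frac1{20qrn}.$$

**Layers.** The space consists of nonempty layers $X_0=\{o\},X_1,\dots,X_D,X_n=\{t\}$. The depot has height $0$, and $X_j$ has height $n+j$ for $j\ge1$. Join all pairs of points in consecutive layers. Some edges are declared *allowed*, and their length is the height difference. All other edges are longer by one. Let $d$ be the shortest-path metric. Distances are integers and are at least the corresponding height differences.

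**Tracks.** Distribute the $D$ inner layers among tracks $0,\dots,r$, where track $i$ receives $c_i$ layers:
$$c_0=0,\qquad c_i=b2^{i-1}\quad(1\le i<r),\qquad c_r=D-b(2^{r-1}-1).$$
Then $c_r\ge b2^{r-1}$ and $c_r>D/2$. List the layers of track $i$ in order, preceded by $X_0$ and followed by $X_n$. The $c_i+1$ consecutive pairs in this list are its *legs*. Each leg has a nonempty set of *admitted* types, leading from its lower layer to its upper layer.

**Demands.** Let $\bar x=(\bar x_0,\dots,\bar x_r)=(q-r,1,\dots,1)$. A demand is *balanced* if it has mass $\bar x_i$ on the admitted types of each leg of track $i$, mass $q$ on $(t,o)$, and no other mass. Its total mass is $2q+D=C$.

A *valid path* $\omega$ picks one point from each layer so that every edge is allowed and the pair on every leg is admitted. Let $a(\omega)$ be the balanced demand concentrated on these pairs and $(t,o)$. A route is *canonical* if it has length $\Lambda$ and service vector $a(\omega)$ for a valid path $\omega$. Driving up $\omega$ and back gives such a route.

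We may assume that a plan serves its demand exactly, by deleting surplus missions from fractions of its routes. A route that is canonical after these deletions still has $C$ missions, so nothing was deleted from it.

**Lemma A.3** (Forced Mixing). *Canonical routes have mix at least $r+1$. Every plan that serves a balanced demand exactly has the following properties:*

*(i) Its cost is at least $\Lambda$. If the cost equals $\Lambda$, its routes of positive length are canonical and have total mass one.*

*(ii) If it uses no canonical route, its cost exceeds $(1+\varepsilon_0)\Lambda$.*

*Proof.* Consider routes that serve only admitted types and $(t,o)$. Expand each step into graph edges and remove steps of length zero. Let $m(\rho)$ be the number of missions, and let $W(\rho)$ be the sum of their absolute height differences divided by $q$. Capacity gives $W(\rho)\le|\rho|$. Define
$$u(\rho)=\tfrac34W(\rho)+\tfrac14\Lambda\,m(\rho)/C.$$
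This is linear in the service vector and equals $\Lambda$ on every balanced demand. Call $\rho$ *tight* if $|\rho|=W(\rho)=\Lambda$ and $m(\rho)=C$, so that $u(\rho)=|\rho|$.

**Routes that are not tight.** Put $\eta=1/(10qn)$. We claim that all other routes satisfy
$$u(\rho)\le(1-\eta)|\rho|.\tag{2}$$
This is clear for routes without missions. If $\rho$ has a mission and avoids $t$, then all its missions ascend, so $W(\rho)\le|\rho|/2$. It also has $|\rho|>\Lambda/2$, and therefore $u(\rho)\le\frac78|\rho|$.

If $\rho$ visits $t$, then $|\rho|\ge\Lambda$, and both terms in
$$|\rho|-u(\rho)=\tfrac34\big(|\rho|-W(\rho)\big)+\tfrac14\big(|\rho|-\Lambda m(\rho)/C\big)$$
are nonnegative. By integrality, one of three cases occurs:

- If $|\rho|\ge\Lambda+1$, the sum is at least $|\rho|/(16n+4)$.
- If $|\rho|=\Lambda$ and $W(\rho)\le\Lambda-1/q$, it is at least $3|\rho|/(16qn)$.
- If $|\rho|=\Lambda$ and $m(\rho)\le C-1$, it is at least $|\rho|/(4C)\ge|\rho|/(8qn)$.

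Each bound is at least $\eta|\rho|$, which proves (2).

**Tight routes.** A tight route must visit $t$. It thus ascends once along allowed edges and then descends. The equality $W(\rho)=|\rho|$ forces the vehicle to be full throughout and every object to move monotonically in height. In particular, the descent carries $q$ objects of type $(t,o)$.

At an inner layer, only objects of that layer's track can be loaded or unloaded. The number $x_i$ of track-$i$ objects on board is therefore constant during the ascent. Counting seats and missions gives
$$\sum_ix_i=q,\qquad\sum_ic_ix_i=D.$$
The canonical routes are exactly the tight routes with $x=\bar x$. They leave the depot with $r+1$ distinct destinations on board.

Define
$$\sigma(x)=\sum_{1\le i<r}2^{i-1}x_i,\qquad\psi(x)=\sum_{1\le i<r}x_i+\frac{r\,\sigma(x)}{2^{r-1}},$$
and note that $\bar\psi:=\psi(\bar x)\le2r-1$. We claim that every tight route with $x\ne\bar x$ satisfies
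$$\psi(x)\ge\bar\psi+1.\tag{3}$$
Since $c_r>D/2$, we have $x_r\le1$. If $x_r=0$, then $\sigma(x)=D/b\ge\sigma(\bar x)+2^{r-1}$, which gives (3). If $x_r=1$, then $\sigma(x)=2^{r-1}-1$. The binary expansion is the unique shortest representation of an integer as a sum of powers of two, since equal terms can be merged. Hence $\sum_{1\le i<r}x_i\ge r$, which again gives (3).

**Summing over a plan.** Extend $\psi$ to all routes by letting $x_i$ count the missions on the first leg of track $i$. Then $\psi$ is nonnegative and linear in the service vector, and it equals $\bar\psi$ on balanced demands.

Summing $u(\rho)\le|\rho|$ shows that the cost is at least $\Lambda$. In the case of equality, (2) makes every route of positive length tight, so these routes have total mass one. Their mean value of $\psi$ is $\bar\psi$, so (3) makes them canonical. This proves (i).

For (ii), put $\tau=\eta\Lambda/(\bar\psi+1)\ge\varepsilon_0\Lambda$. By (2) and (3), every noncanonical route satisfies $u(\rho)-\tau\psi(\rho)\le(1-\eta)|\rho|$. Summing gives
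$$(1-\eta)\cdot\mathrm{cost}\ \ge\ \Lambda-\tau\bar\psi\ =\ (1-\eta)\Lambda+\tau.$$
The cost therefore exceeds $\Lambda+\tau\ge(1+\varepsilon_0)\Lambda$. $\square$

*Proof of Theorem 2.2.* Take $r=h$, $b=1$ and singleton layers, and allow every edge. The space is a subset of the line. The unique balanced demand is served by a canonical route, so $V=\Lambda$. No canonical route has mix at most $h$, so $V_h>(1+\varepsilon_0)\Lambda$. $\square$

## A.5 Lower Bounds on Model Size

From now on, $b=2r^2$. We specify an initial sequence of inner layers, with at most $b$ in each of the tracks $1,\dots,r$. We then append singleton layers until track $i$ has $c_i$ layers. Edges are allowed and types on legs are admitted unless stated otherwise.

*Proof of Theorem 3.3(a).* For every ordered pair $(i,j)\in[r-1]^2$, create a block of four consecutive layers on tracks $i,r,j,r$. Each of these layers is a copy of $\{0,1\}^p$. Between the first two layers of a block, and between the last two, allow only edges with equal labels. Between successive labelled layers of a track $i<r$, admit only types with equal labels. Then $2^p\le K\le C2^p$.

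Valid paths correspond bijectively to tuples $Y=(y_1,\dots,y_{r-1})$ of labels. Write $a(Y)$ for their demands. In block $(i,j)$, track $r$ carries an object from label $y_i$ to label $y_j$. Consequently, for $Y\ne Y'$,
$$a(Z)\le a(Y)+a(Y')\quad\Longrightarrow\quad Z\in\{Y,Y'\}.\tag{4}$$
Indeed, choose $i$ with $y_i\ne y'_i$. For every $j$, the pair $(z_i,z_j)$ is either $(y_i,y_j)$ or $(y'_i,y'_j)$, and $z_i$ decides which.

Consider an $\varepsilon_0$-accurate model. Applying Lemma A.3(ii) to the demand $a(Y)$ gives a trajectory $T_Y$ with cost $\Lambda$ and service vector $a(Y)$. Fix one such trajectory for each $Y$.

Suppose $T_Y$ and $T_{Y'}$ meet at a state, where $Y\ne Y'$. Exchange their suffixes and give the two new trajectories mass $1/2$ each. They serve the balanced demand $(a(Y)+a(Y'))/2$ exactly, at cost $\Lambda$. By Lemma A.3(i), both are canonical. By (4), either the two prefixes or the two suffixes have equal service vectors.

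If any two pairs in a family agree in some coordinate, then all the pairs agree in one common coordinate. Thus, at each state, the chosen trajectories passing through it all share their prefix vector or all share their suffix vector. The start state has the first property, and the terminal state has the second.

Each $T_Y$ therefore contains an arc from a state with the first property to a state with the second. This arc determines $a(Y)$, and hence $Y$. The model has at least $2^{p(r-1)}\ge(K/C)^{r-1}$ arcs. $\square$

*Proof of Theorem 3.3(b).* Add linear equations stating that $\nu$ is balanced and $c=\Lambda$. By Lemma A.3(i), the resulting polyhedron projects onto $\operatorname{conv}\{a(Y)\}$.

Let $\nu^{ij}(y,y')$ be the demand on the track-$r$ leg inside block $(i,j)$. The linear map
$$\nu\mapsto\Big(\sum_{y,y'}\nu^{ij}(y,y')\,yy'^{\top}\Big)_{i,j}$$
sends $a(Y)$ to $YY^\top$, where $Y$ is read as a vector of $k=p(r-1)$ bits. Every extended formulation of $\operatorname{conv}\{YY^\top:Y\in\{0,1\}^k\}$ has at least $1.5^k$ inequalities (Kaibel & Weltge, 2015). The claim follows from $\log_21.5>0.58$. $\square$

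*Proof of Corollary 3.4.* In both cases, Theorem 2.1 or the identity $V_q=V$ gives the required accuracy for some $h\le\kappa+O(\log\kappa)$. Theorem 3.1 then bounds the exponent by $h+3$.

For the lower bounds, take $r=\lfloor\kappa-3\log_2\kappa\rfloor-8<q$. We may assume $r\ge2$, since otherwise $\kappa$ is bounded. In the exact case, $r^22^{r+1}\le C/3\le C-2q$. In the approximate case, choose $C=2q+r^22^{r+1}$, so that
$$1/\varepsilon_0\le80qr^32^r\le q2^{\kappa-1}\le1/\varepsilon.$$
In each case, Theorem 3.3(a) shows that the exponent is at least $r-1$. $\square$

## A.6 Lower Bound on Running Time

*Proof of Theorem 3.3(c).* SETH and the sparsification lemma (Impagliazzo et al., 2001) give a constant $c=c(\delta)$ with the following property. Satisfiability of CNF formulas with $v$ variables and at most $cv$ clauses cannot be decided in time $O(2^{(1-\delta/2)v})$.

**Construction.** Split the variables into blocks $2,\dots,r$ of size $p=\lceil v/(r-1)\rceil$. Split the clauses into $r^2$ groups of size $k=\lceil cv/r^2\rceil$. Pad with unused variables and repeated clauses as needed. For an assignment $\xi\in\mathbb Z_2^p$ of block $i$, let $\chi_{j,i}(\xi)\in\{0,1\}^k\subseteq\mathbb Z_r^k$ indicate which clauses of group $j$ it satisfies.

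For each group $j$ in turn, create layers $(j,1),\dots,(j,r+1)$, each labelled by pairs $(y,z)\in\mathbb Z_2^p\times\mathbb Z_r^k$. Layer $(j,i)$ belongs to track $i$ for $i\le r$, and layer $(j,r+1)$ belongs to track $1$. Impose three rules:

1. A type between successive labelled layers of a track must preserve $y$. From $(j,1)$ to $(j,r+1)$, it must also preserve $z$.
2. For $2\le i\le r$, the edge from $(y,z)$ in $(j,i-1)$ to $(y',z')$ in $(j,i)$ is allowed exactly when $z'=z+\chi_{j,i}(y'-y)$.
3. The edge from $(y,z)$ in $(j,r)$ to $(y',z')$ in $(j,r+1)$ is allowed exactly when $z-z'$ has no zero coordinate.

Let $\nu$ be the balanced demand that is uniform on the admitted types of each leg.

**Unsatisfiable formulas.** On a valid path, track $i$ has a constant label $y_i$. Put $\xi_i=y_i-y_{i-1}$. The three rules imply that $\sum_{i=2}^r\chi_{j,i}(\xi_i)$ has no zero coordinate for any $j$, so $(\xi_2,\dots,\xi_r)$ satisfies the formula. An unsatisfiable formula therefore has no valid path, and Lemma A.3(ii) gives $V(\nu)>(1+\varepsilon_0)\Lambda$.

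**Satisfiable formulas.** Fix a satisfying assignment $(\xi_2,\dots,\xi_r)$. Choose $y_1$ and the $z$-labels of all layers $(j,1)$ independently and uniformly. Set $y_i=y_{i-1}+\xi_i$, and determine the remaining labels by rules 1 and 2. Each clause is satisfied by between $1$ and $r-1$ blocks, so rule 3 holds. This gives a random valid path $\omega$.

Each $y_i$ is uniform and independent of all $z$-labels. Each $z$-label is uniform, and $z$-labels from different groups are independent. The pair chosen on every leg is thus uniform over that leg's admitted types. Hence $\mathbb E[a(\omega)]=\nu$, and $V(\nu)=\Lambda$.

**Running time.** A $(1+\varepsilon_0)$-approximation distinguishes the two cases. The instance uses numbers with $O(\log K)$ bits and can be built in time $K^{O(1)}$, with an absolute exponent. Moreover,
$$\log_2K\le v\Big(\frac1{r-1}+\frac{c\log_2r}{r^2}\Big)+O_{r,C}(1).$$
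For $r$ sufficiently large in terms of $\delta$, an $O(K^{(1-\delta)r})$-time approximation would decide satisfiability in time $O(2^{(1-\delta/2)v})$, a contradiction. $\square$
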